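# Sharp limits to posterior consistency for Gaussian networks learned from interventional data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When observational and interventional data are pooled, the posterior over Gaussian directed acyclic graphs has been claimed to recover the true network whatever the law of the intervened variables and whatever the ratio of the sample sizes. We determine how far this holds for the Wishart-based marginal likelihood, a fixed number of nodes, and one experiment with independent, identically distributed, non-degenerate intervention levels. Let $n_0$ of the $n$ measurements be observational, let both sample sizes diverge, and put $R=\log\{(n+e)/n_0\}$, where $e$ is the sum of the squared levels of one intervened variable. Suppose that the experiment has a non-vanishing share of the data, or that the levels have a finite logarithmic moment. Consistency at every model whose graph is the sparsest representation of the observational law then holds if and only if $R=o_p(\log n_0)$. For faithful models the exact condition is $R=o_p(n_0)$, and for models that are also faithful after the intervention it is $R=o_p(n)$. In the first class, Cauchy levels, or $n_0\sim n^\beta$ for any $\beta\in(0,1)$, can make the posterior discard a graph that the observational data alone would recover. The failures are confined to a null set of parameters, and a penalized likelihood avoids them.

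*Some key words:* Bayes factor; Directed acyclic graph; Faithfulness; Heavy tail; Intervention; Lindley's paradox; Posterior consistency.

## 1. INTRODUCTION

Interventions can orient edges of a Directed Acyclic Graph (DAG) that observational data leave undetermined. Hauser & Bühlmann (2012) characterized the resulting equivalence classes. Hauser & Bühlmann (2015) proved consistency of the Bayesian information criterion when each experiment receives a positive limiting share of the data. More recently, Lungu et al. (2026) obtained exact posterior concentration rates for two nodes, with a fixed intervention level and comparable sample sizes.

Castelletti & Peluso (2024) went beyond comparable sample sizes. They extended the prior construction of Geiger & Heckerman (2002) to interventional data, and studied balanced, observationally dominant and interventionally dominant settings. The last includes observational samples of order $n^\beta$ or $\log n$. They conclude that recovery of the network depends neither on the setting nor on the law of the intervened variables. Their explicit bounds concern a single intervened node and graphs in the true observational equivalence class. We ask when the conclusion holds for the posterior over all DAGs.

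The obstacle is that the marginal likelihood charges each coefficient according to the precision with which it can be estimated. A large experiment, or one with extreme levels, makes some coefficients much more expensive than others, and a false graph may win by avoiding them. This is the mechanism of the paradox of Lindley (1957). In stochastic regression, Lai & Wei (1982) introduced the condition that the logarithm of the largest eigenvalue of the design be negligible relative to the smallest eigenvalue, and Wei (1992) studied model selection with log-determinant penalties. The second of our three thresholds has the Lai–Wei form. We know of no earlier necessary and sufficient conditions of this kind for causal graphs.

We make three contributions: (i) an expansion of the Bayes factor that requires neither moments nor comparable sample sizes; (ii) sufficient conditions for consistency over three classes of models, with matching counterexamples whenever the experiment has a non-vanishing share of the data or the levels have a logarithmic moment; (iii) a proof that the conclusion of Castelletti & Peluso holds for all non-degenerate laws and all diverging sample sizes if a single node is intervened upon and the model is faithful both before and after the intervention.

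## 2. BACKGROUND: GRAPHS, INTERVENTIONS AND FAITHFULNESS

### 2·1. *Graphical notions*

Let $V=\{1,\dots,q\}$, fix a target $\emptyset\ne I\subsetneq V$, and put $J=V\setminus I$ and $\mathcal I=\{\emptyset,I\}$. For a DAG $\mathcal D$, write $\mathrm{pa}_{\mathcal D}(j)$ for the parents of $j$ and $\mathrm{fa}_{\mathcal D}(j)=\mathrm{pa}_{\mathcal D}(j)\cup\{j\}$. Let $d_I(\mathcal D)$ and $d_J(\mathcal D)$ count the edges pointing into $I$ and into $J$, and let $|\mathcal D|$ be their sum. Deleting the edges into $I$ gives $\mathcal D^I$.

We say that $\mathcal D$ *includes* $\mathcal D'$ if every $d$-separation of $\mathcal D$ holds in $\mathcal D'$. An edge $i\to j$ is *covered* if $\mathrm{pa}(j)=\mathrm{fa}(i)$. A law is *faithful* to a DAG if its conditional independencies are exactly the $d$-separations. We use three known facts.

(F1) Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma & Pearl, 1990). They are $\mathcal I$-Markov equivalent if and only if, in addition, each edge between $I$ and $J$ has the same orientation in both (Hauser & Bühlmann, 2012, Theorem 10). The latter class is denoted by $[\mathcal D]_{\mathcal I}$.

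(F2) If $\mathcal D$ includes $\mathcal D'$, then covered edge reversals and edge additions transform $\mathcal D'$ into $\mathcal D$, through DAGs that are all included in $\mathcal D$ (Chickering, 2002, Theorem 4).

(F3) Lebesgue-almost every linear Gaussian model on a DAG is faithful to it (Spirtes et al., 2000, Theorem 3.2).

### 2·2. *Sampling scheme*

A parameter $\theta$ of $\mathcal D$ consists of the coefficients and positive error variances of a zero-mean linear Gaussian structural equation model. It determines
$$
f_\theta(x)=\prod_{j\in V}f_\theta(x_j\mid x_{\mathrm{pa}_{\mathcal D}(j)}),\qquad
g_\theta(x_J\mid x_I)=\prod_{j\in J}f_\theta(x_j\mid x_{\mathrm{pa}_{\mathcal D}(j)}).
$$
The observational law $f_\theta$ is $\mathcal N(0,\Sigma_\theta)$. The response kernel $g_\theta$ has the form $\mathcal N(B_\theta^\top x_I,\Psi_\theta)$. Let $\tilde f_\theta$ be the joint law obtained from $g_\theta$ when $x_I$ is standard normal. A subscript $0$ denotes the truth, and a *model* is a quadruple $(q,I,\mathcal D_0,\theta_0)$.

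The data consist of $n_0$ independent rows from $f_0$ and $n_1$ further independent interventional rows. In each of the latter, the *levels* $x_u$, $u\in I$, are drawn independently from a law $F$, and $x_J$ is then drawn from $g_0$. Throughout, $F$ is any law on the real line other than a point mass. The sizes $n_0$ and $n_1$ are non-decreasing in $n=n_0+n_1$, and both tend to infinity.

A DAG *fits the observations* if $f_\theta=f_0$ for one of its parameters. It *fits the experiment* if $g_\theta=g_0$ for one of its parameters, or equivalently if $\tilde f_0$ is Markov with respect to $\mathcal D^I$. It is *exact* if a single parameter does both.

### 2·3. *Three classes of models*

A model is *sparsest* if every DAG that fits the observations and is not Markov equivalent to $\mathcal D_0$ has more edges than $\mathcal D_0$ (Raskutti & Uhler, 2018). By the usual large-sample expansion of the marginal likelihood, this is precisely the condition under which the posterior from observational data alone finds the true Markov equivalence class.

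A model is *faithful* if $f_0$ is faithful to $\mathcal D_0$. It is *doubly faithful* if, in addition, $\tilde f_0$ is faithful to $\mathcal D_0^I$. By (F2), faithful models are sparsest.

## 3. BAYES FACTORS UNDER ARBITRARY INTERVENTION LEVELS

### 3·1. *Marginal likelihood*

We use the construction of Castelletti & Peluso (2024), based on a fixed Wishart prior $\mathcal W_q(a,\Lambda)$ with $a>q-1$, together with any fixed positive prior on DAGs. The density of the levels cancels from all Bayes factors.

Let $X_0$ and $X_1$ be the observational and interventional data matrices, and put
$$G^0=\Lambda+X_0^\top X_0,\qquad G=G^0+X_1^\top X_1.$$
Set $(N_j,G^{(j)})=(n_0,G^0)$ for $j\in I$ and $(N_j,G^{(j)})=(n,G)$ for $j\in J$. Write $M_P$ for a principal submatrix and $M_{j\mid P}=|M_{P\cup\{j\}}|/|M_P|$.

By their equations (6) and (15), node $j$ with parent set $P$ contributes to $m(X\mid\mathcal D)$ the factor
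$$
c_{j,P}\,\pi^{-N_j/2}\,\Gamma\!\left(\frac{N_j+\nu_P}{2}\right)|G^{(j)}_P|^{-1/2}\,\big(G^{(j)}_{j\mid P}\big)^{-(N_j+\nu_P)/2}, \tag{1}
$$
where $\nu_P=a-q+|P|+1>0$ and $c_{j,P}$ depends only on the prior. Let $\mathrm{BF}(\mathcal D,\mathcal D')=m(X\mid\mathcal D)/m(X\mid\mathcal D')$. The posterior is *consistent* at a model if $p([\mathcal D_0]_{\mathcal I}\mid X)\to1$ in probability.

### 3·2. *Fit and penalty*

Let $\ell_n(\theta)$ be minus twice the log likelihood ratio of $\theta$ against the truth. We measure lack of fit by
$$\Delta(\mathcal D)=\min_\theta\{\ell_n(\theta)+\mathrm{tr}(\Lambda\Sigma_\theta^{-1})\}.$$

Let $T$ be the $|I|\times q$ matrix of true intervention effects, so that an interventional row has conditional mean $T^\top x_I$. For $P\subseteq V$, let $L(P)\subseteq\mathbb R^I$ be the span of the columns of $T$ indexed by $P$. Call $\mathcal D$ *closed* if $L\{\mathrm{fa}_{\mathcal D}(j)\}=L\{\mathrm{pa}_{\mathcal D}(j)\}$ for all $j\in J$. Taking conditional means in the structural equations shows that every DAG that fits the experiment is closed.

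For $u\in I$, let $e_u$ be the sum of the $n_1$ squared levels of node $u$, and put
$$A=\mathrm{diag}(e_u),\qquad \rho_u=\log(1+e_u/n),\qquad R_u=\rho_u+\log(n/n_0).$$
For a subspace $L$ with orthogonal projection $\Pi_L$, define
$$h(L)=\log|\mathrm{Id}+n^{-1}A^{1/2}\Pi_LA^{1/2}|.$$
This function is increasing in $L$. On the coordinate subspace indexed by $K\subseteq I$, it equals $\sum_{u\in K}\rho_u$. The penalty is
$$
Q(\mathcal D)=d_I(\mathcal D)\log n_0+d_J(\mathcal D)\log n+H(\mathcal D),\qquad H(\mathcal D)=\sum_{j\in J}h[L\{\mathrm{pa}_{\mathcal D}(j)\}].
$$

PROPOSITION 1. *(Bayes factor expansion) For every model and every DAG $\mathcal D$,*
$$
2\log\mathrm{BF}(\mathcal D_0,\mathcal D)\ \ge\ \Delta(\mathcal D)+Q(\mathcal D)-Q(\mathcal D_0)-O_p(1).
$$
*If $\mathcal D$ is closed, the two sides differ by $O_p(1)$. If $\mathcal D$ is exact, then also $\Delta(\mathcal D)=O_p(1)$.*

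*Proof.* Given in Section S1. □

The penalty departs from an edge count in two ways. Edges into $J$ cost more than edges into $I$. Each node of $J$ also pays for the directions in which the experiment moves its parents, a charge that stays bounded when $F$ has finite variance.

## 4. THEORETICAL PROPERTIES

Let $U,U_1,U_2,\dots$ be independent with law $F$. The variables $R_u$ are independent copies of
$$R=\log\frac{n+U_1^2+\dots+U_{n_1}^2}{n_0},$$
whose law depends only on the sampling scheme.

PROPOSITION 2. *(Sharp thresholds) Fix $F$ and the sequences $n_0,n_1$. Let $r_n=\log n_0$ for the class of sparsest models, $r_n=n_0$ for faithful models, and $r_n=n$ for doubly faithful models. For each class the following hold.*

*(i) If $R/r_n$ does not tend to zero in probability, the posterior is inconsistent at some model in the class, whatever the hyperparameters and the graph prior.*

*(ii) If $R=o_p(r_n)$ and $R=o_p(n_1)$, the posterior is consistent at every model in the class.*

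*(iii) If $\liminf n_1/n>0$ or $E\log(1+|U|)<\infty$, consistency at every model in the class is equivalent to $R=o_p(r_n)$.*

*Proof.* Part (i) is proved in Section 5, and the other parts in Section S3. □

Table 1, derived in Section S4, separates the roles of the sample sizes and of $F$. Balanced means that $n_0/n$ has a limit in $(0,1)$.

| Class | Any sample sizes, $EU^2<\infty$ | Balanced sample sizes, any $F$ |
|---|---|---|
| Sparsest | $\log n_0/\log n\to1$ | $E\lvert U\rvert^p<\infty$ for all $0<p<2$ |
| Faithful | $n_0/\log n\to\infty$ | $t\,\mathrm{pr}(\log\lvert U\rvert>t)\to0$ as $t\to\infty$ |
| Doubly faithful | No condition | $t\,\mathrm{pr}(\log\lvert U\rvert>t)\to0$ as $t\to\infty$ |

Table 1: Necessary and sufficient conditions for consistency at every model in a class.

These classes allow several nodes to be intervened upon together. With one node, faithfulness removes the need for any tail condition.

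PROPOSITION 3. *(Single-node target) Let $|I|=1$. For every non-degenerate $F$, the posterior is consistent at every doubly faithful model. It is consistent at every faithful model if $n_0/\log n\to\infty$. When $EU^2<\infty$, this last condition is necessary for consistency at all faithful models with five nodes.*

*Proof.* Given in Sections S3 and 5·2. □

The data contain enough information to avoid all of these failures.

PROPOSITION 4. *(Guarantees without growth conditions) No condition on $R$ is needed for the following.*

*(i) At every sparsest model, all minimizers of $\min_\theta\ell_n(\theta)+|\mathcal D|\log n_0$ belong to $[\mathcal D_0]_{\mathcal I}$ with probability tending to one.*

*(ii) For each $\mathcal D_0$ and $I$, the posterior is consistent at Lebesgue-almost every $\theta_0$.*

*Proof.* Given in Section S3. □

The rule in (i) is the Bayesian information criterion with the pooled likelihood and only the observational sample size in its penalty. Part (ii) shows that the counterexamples below cannot be extended to parameter sets of positive measure.

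## 5. COUNTEREXAMPLES

We prove Proposition 2(i). Its hypothesis provides $\varepsilon>0$ such that
$$\mathrm{pr}(R>\varepsilon r_n)\ge\varepsilon\quad\text{for infinitely many }n. \tag{2}$$
In each class we construct $\mathcal D_1\notin[\mathcal D_0]_{\mathcal I}$ such that, along this subsequence, $\mathrm{BF}(\mathcal D_1,\mathcal D_0)$ diverges on events whose probabilities are bounded away from zero. This contradicts consistency.

The first two constructions use auxiliary nodes to specify a covariance matrix. The causal model itself has no hidden variables: it is the factorization of that Gaussian law along $\mathcal D_0$.

### 5·1. *Sparsest models*

Marginalizing a common cause can produce several minimal DAG representations (Chickering & Meek, 2002). We couple two such structures so that saving edges into $J$ forces extra edges into $I$.

Fix $s\ge2$. The nodes are $1,2,3,4$, $y_1,\dots,y_s$ and $z_1,\dots,z_{s+1}$. Below, $y$ and $z$ range over the last two groups. Take a Gaussian model faithful to the auxiliary DAG
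$$y\to1\to2,\qquad z\to3\to4,\qquad 1\leftarrow w\to4,\qquad 2\leftarrow w'\to3,$$
and let $f_0$ be its marginal without $w,w'$. Thus
$$X_1=b_1^\top X_y+\xi_1,\quad X_2=b_2X_1+\xi_2,\quad X_3=b_3^\top X_z+\xi_3,\quad X_4=b_4X_3+\xi_4,$$
where the sources and the pairs $(\xi_1,\xi_4)$ and $(\xi_2,\xi_3)$ are mutually independent.

Factorizing along the orderings $(y,z,1,2,3,4)$ and $(y,z,3,4,1,2)$ gives the following parent sets.

| | $\mathrm{pa}(1)$ | $\mathrm{pa}(2)$ | $\mathrm{pa}(3)$ | $\mathrm{pa}(4)$ |
|---|---|---|---|---|
| $\mathcal D_0$ | all $y$ | $1$ | all $z$, $1$, $2$ | all $y$, $1$, $3$ |
| $\mathcal D_1$ | all $y$, $3$, $4$ | all $z$, $1$, $3$ | all $z$ | $3$ |

*The graph $\mathcal D_0$ is the unique sparsest representation.* Let $\mathcal D$ fit the observations. The pairs $(y,1)$, $(z,3)$, $(1,2)$, $(2,3)$, $(3,4)$ and $(4,1)$ are dependent given every set, so they are adjacent in $\mathcal D$. Call these the base edges. The graph $\mathcal D_0$ has $s+1$ further edges.

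Suppose that $i-j-k$ is a path of base edges whose ends are not adjacent in $\mathcal D$. Some set $d$-separates $i$ and $k$ in $\mathcal D$, and it contains $j$ exactly when $j$ is a non-collider on that path. By faithfulness, the same set blocks the corresponding path in the auxiliary DAG. Hence, unless their ends are adjacent,

- $(y,1,4)$, $(z,3,2)$, $(1,2,3)$, $(3,4,1)$, $(y,1,y')$ and $(z,3,z')$ are colliders in $\mathcal D$;
- $(y,1,2)$, $(z,3,4)$, $(4,1,2)$ and $(2,3,4)$ are non-colliders in $\mathcal D$.

It follows that $1\to4$ forces all $s$ edges $y-4$, and that $3\to2$ forces all $s+1$ edges $z-2$. Each of $4\to1$ and $2\to3$ forces the edge $1-3$. There are four cases.

(a) If $1\to4$ and $3\to2$, there are at least $2s+1$ further edges.

(b) If $4\to1$ and $3\to2$, there are at least $s+2$.

(c) If $4\to1$ and $2\to3$, acyclicity gives $2\to1$ or $4\to3$. In the first event, $2-4$ is forced, and each $y$ is adjacent to $2$ if $y\to1$ and to $4$ if $1\to y$. With $1-3$, this makes at least $s+2$ further edges. The second event gives at least $s+3$ in the same way.

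(d) If $1\to4$ and $2\to3$, there are at least $s+1$, with equality only for the skeleton of $\mathcal D_0$. In that case the listed triples force $y\to1\to2$ and $z\to3\to4$, and acyclicity gives $\mathcal D=\mathcal D_0$.

*The Bayes factor.* Take $I=\{y_1,\dots,y_s,2,3\}$. In both factorizations, the factors of nodes $1$ and $4$ multiply to the density of $(\xi_1,\xi_4)$ at $(x_1-b_1^\top x_y,\,x_4-b_4x_3)$. Therefore $\mathcal D_1$ is exact.

Relative to $\mathcal D_0$, it has $s-1$ fewer edges into $J$ and $s$ more into $I$. In each graph, one of nodes $1$ and $4$ has as its space $L(\mathrm{pa})$ the coordinate subspace of $\{y_1,\dots,y_s,3\}$. The other has that of $\{y_1,\dots,y_s\}$ in $\mathcal D_0$, and that of $\{3\}$ in $\mathcal D_1$. Proposition 1 gives
$$
2\log\mathrm{BF}(\mathcal D_1,\mathcal D_0)=\sum_{i=1}^sR_{y_i}-R_3-\log n_0+O_p(1). \tag{3}
$$
Choose $s$ with $(s-1)\varepsilon>1$. By independence and (2), with probability at least $\varepsilon^{s-1}/2$ we have $R_{y_1}\ge R_3$ and $R_{y_i}>\varepsilon\log n_0$ for all $i\ge2$. On these events (3) diverges. □

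With normal levels and $n_0\sim n^\beta$, expression (3) equals $(s-1-s\beta)\log n+O_p(1)$. The posterior probability of $\mathcal D_0$ then tends to zero whenever $\beta<1-1/s$. With Cauchy levels and balanced samples, $R_u=\log n+O_p(1)$, so for $s=3$ this probability is $O_p(n^{-1/2})$. In both cases it would tend to one if the interventional rows were discarded.

### 5·2. *Faithful models*

We use a constraint of the type found by Robins (1986) and Verma & Pearl (1990), which becomes an independence only after an intervention. Let $f_0$ be the marginal, without $w$, of a Gaussian model faithful to
$$y_1\to1\leftarrow y_2,\qquad 1\to2\to3,\qquad 1\leftarrow w\to3.$$
It factorizes along the DAG $\mathcal D_0$ with
$$\mathrm{pa}(1)=\{y_1,y_2\},\qquad\mathrm{pa}(2)=\{1\},\qquad\mathrm{pa}(3)=\{y_1,y_2,1,2\}.$$

To check faithfulness, let $S$ be a conditioning set. The pairs $(y_i,1)$, $(1,2)$, $(2,3)$ and $(1,3)$ are always $d$-connected in the auxiliary DAG. So is $(y_i,3)$: the path through $w$ is open if $S$ meets $\{1,2\}$, and the directed path is open otherwise. The pair $(y_1,y_2)$ is connected whenever $S\ne\emptyset$, and $(y_i,2)$ is connected whenever $1\notin S$ or $3\in S$. The remaining cases are $d$-separations of $\mathcal D_0$, so the model is faithful. By (F3), the mutual information $\kappa$ between $X_1$ and $X_2$ can be made arbitrarily small.

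Take $I=\{y_1,y_2,2\}$. Let $\mathcal D_1$ have $\mathrm{pa}(3)=\{2\}$, $\mathrm{pa}(1)=\{y_1,y_2,2,3\}$ and no other edges. As in Section 5·1, $g_0$ is a bivariate normal density evaluated at $(x_1-b_1^\top x_y,\,x_3-b_3x_2)$. Factorizing it in the opposite order shows that $\mathcal D_1$ fits the experiment.

Give $\mathcal D_1$ this kernel, and give each target its true observational marginal. For this parameter, $\ell_n$ is twice the sum of $\log\{f_0(x_2\mid x_1)/f_0(x_2)\}$ over the observational rows. Hence $\Delta(\mathcal D_1)\le2\kappa n_0+o_p(n_0)$. The graph $\mathcal D_1$ has one fewer edge than $\mathcal D_0$ into each of $I$ and $J$, and Proposition 1 yields
$$
2\log\mathrm{BF}(\mathcal D_1,\mathcal D_0)\ge\log n+\log n_0+\rho_{y_1}+\rho_{y_2}-\rho_2-2\kappa n_0-o_p(n_0). \tag{4}
$$
Take $2\kappa<\varepsilon$. With probability at least $\varepsilon/2$, both $R_{y_1}>\varepsilon n_0$ and $\rho_{y_2}\ge\rho_2$. Since $\log n+\rho_{y_1}\ge R_{y_1}$, the bound (4) diverges on these events. □

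With the single target $I=\{2\}$, the same calculation gives (4) without $\rho_{y_1}$ and $\rho_{y_2}$. If $EU^2<\infty$, then $\rho_2=O_p(1)$, so consistency fails when $\log n\ge\varepsilon n_0$ infinitely often and $2\kappa<\varepsilon$. This proves the necessity statement of Proposition 3.

### 5·3. *Doubly faithful models*

Faithfulness does not restrict the ranks of submatrices of $T$ to their generic values. Let $X_{y_1},X_{y_2},\epsilon_1,\epsilon_2$ be independent standard normal variables. Put $Y=X_{y_1}+X_{y_2}$ and, for $\eta>0$,
$$X_1=Y+\eta\epsilon_1,\qquad X_2=Y+\epsilon_2.$$
The graph $\mathcal D_0$ has the four edges $y_i\to j$. Take $I=\{y_1,y_2\}$, so that $\tilde f_0=f_0$.

Given a set $S$ of other nodes, write $v_S=\mathrm{var}(Y\mid X_S)$. The conditional covariance of $X_{y_1}$ and $X_{y_2}$ is $(v_S-2)/4$, which vanishes only for $S=\emptyset$. That of $X_1$ and $X_2$ is $v_S$, which vanishes only for $S=I$. That of $X_{y_i}$ and $X_j$ is $v_S$ or $v_S/2$, and is positive. The model is therefore doubly faithful.

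Let $\mathcal D_1$ have edges $y_1\to1$, $y_2\to1$ and $1\to2$. It is closed, since columns $1$ and $2$ of $T$ both equal $(1,1)^\top$. The residual $X_2-X_1=\epsilon_2-\eta\epsilon_1$ does not involve the levels, so $\Delta(\mathcal D_1)\le n\log(1+\eta^2)+o_p(n)$.

Node $2$ contributes $\rho_{y_1}+\rho_{y_2}$ to $H(\mathcal D_0)$. Its contribution to $H(\mathcal D_1)$ is $\log\{1+(e_{y_1}+e_{y_2})/(2n)\}\le\max_i\rho_{y_i}$. Since $\mathcal D_1$ also saves an edge,
$$
2\log\mathrm{BF}(\mathcal D_1,\mathcal D_0)\ge\min(R_{y_1},R_{y_2})-n\log(1+\eta^2)-o_p(n).
$$
Take $\log(1+\eta^2)<\varepsilon$. By (2), this diverges on events of probability at least $\varepsilon^2$. □

## 6. DISCUSSION

The law of the levels cancels from the Bayes factor, but the levels still enter it as regressors. How much this matters depends on the identifiability assumption. Under sparsity alone, a guarantee for all models needs nearly finite variance and an observational sample of size $n^{1-o(1)}$. Under faithfulness, logarithmic conditions suffice. The examples for the last two classes have five and four nodes. The first example is unfaithful, and its size grows as the threshold is approached.

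For the sampling schemes considered, Proposition 2 is not an equivalence in one situation: $\liminf n_1/n=0$ and $F$ has no logarithmic moment. There we do not know whether the additional condition $R=o_p(n_1)$ can be removed. We have also not treated several experiments, deterministic levels, growing $q$, or thresholds for almost sure convergence.

## SUPPLEMENTARY MATERIAL

Below, $c$ and $C$ are positive non-random constants that may depend on the model, the prior and $F$. For matrices, $M\asymp M'$ means $cM'\le M\le CM'$ in the positive semidefinite order.

### S1. *Proof of Proposition 1*

Let $\mathbf U$ be the $n_1\times|I|$ matrix of levels.

LEMMA 1. *With probability tending to one, $e_u\ge cn_1$ for all $u\in I$, and*
$$\mathbf U^\top\mathbf U\asymp A,\qquad G^0\asymp n_0\,\mathrm{Id},\qquad G\asymp n\,\mathrm{Id}+T^\top AT.$$

*Proof.* Two disjoint compact intervals have positive $F$-probability. With probability tending to one, each contains a fixed positive fraction of the entries of column $u$. Then $\sum_i(\mathbf U_{iu}-m)^2\ge cn_1(1+m^2)$ for every real $m$. Taking $m$ to be the column mean shows that the centred column $v_u$ satisfies $cn_1\le\|v_u\|^2\le e_u\le C\|v_u\|^2$.

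The vector $v_u/\|v_u\|$, set to zero if $v_u=0$, is exchangeable and has coordinate sum zero. Its second moment matrix is thus a multiple of the centring projection, with trace at most one. By independence, the expected squared cosine between two centred columns is at most $1/(n_1-1)$. The Gram matrix of the centred columns, and hence $\mathbf U^\top\mathbf U$, is therefore at least $cA$ with probability tending to one. The Cauchy–Schwarz inequality gives $\mathbf U^\top\mathbf U\le|I|A$.

The statement about $G^0$ follows from the law of large numbers. For $G$, write $X_1=\mathbf UT+W$. The rows of $W$ are independent of $\mathbf U$, vanish on $I$, and are $\mathcal N(0,\Psi_0)$ on $J$. If $\Pi$ projects onto the column space of $\mathbf U$, then $\|\Pi W\|=O_p(1)$ and
$$\|X_1x\|^2=\|\mathbf UTx+\Pi Wx\|^2+\|(\mathrm{Id}-\Pi)Wx\|^2.$$
With probability tending to one, this is comparable, uniformly in $x$, to $\|\mathbf UTx\|^2+n_1\|x_J\|^2$. Since $Tx=x_I+B_0x_J$ and $A\ge cn_1\mathrm{Id}$, it is also comparable to $x^\top T^\top ATx+n_1\|x\|^2$. Adding $G^0$ completes the proof. □

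LEMMA 2. *If $\mathcal D$ is exact, then $\Delta(\mathcal D)=O_p(1)$. With probability tending to one,*

*(a) $\Delta(\mathcal D)\ge cn_0$ if $\mathcal D$ does not fit the observations;*

*(b) $\Delta(\mathcal D)\ge cn_1$ if $\mathcal D$ does not fit the experiment;*

*(c) $\Delta(\mathcal D)\ge c\min(n_0,n_1)$ if $\mathcal D$ is not exact.*

*The same statements hold for $\min_\theta\ell_n(\theta)$.*

*Proof.* Let $\hat f=\mathcal N(0,X_0^\top X_0/n_0)$. Let $(\hat B,\hat\Psi)$ be the unrestricted maximum likelihood estimates in the regression of the interventional responses on $\mathbf U$. With KL denoting Kullback–Leibler divergence,
$$
\begin{aligned}
\ell_n(\theta)={}&-\zeta_n+2n_0\mathrm{KL}(\hat f\,\|\,f_\theta)+2n_1\mathrm{KL}\{\mathcal N(0,\hat\Psi)\,\|\,\mathcal N(0,\Psi_\theta)\}\\
&+\mathrm{tr}\{\Psi_\theta^{-1}(\hat B-B_\theta)^\top\mathbf U^\top\mathbf U(\hat B-B_\theta)\}.
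\end{aligned}
$$
Here $\zeta_n$ is the likelihood ratio statistic for the true $(\Sigma,B,\Psi)$ against unrestricted values. Given a full-rank $\mathbf U$, the trace term at $\theta_0$ is chi-squared, and $n_1\hat\Psi$ is Wishart with $n_1-|I|$ degrees of freedom. Thus $\zeta_n=O_p(1)$ for every $F$.

Let $\check f$ be the joint law defined by $(\hat B,\hat\Psi)$ and standard normal levels. By Lemma 1, with probability tending to one,
$$\ell_n(\theta)\ge-\zeta_n+2n_0\mathrm{KL}(\hat f\,\|\,f_\theta)+cn_1\mathrm{KL}(\check f\,\|\,\tilde f_\theta)\quad\text{for all }\theta.$$
Moreover, $(\hat f,\check f)\to(f_0,\tilde f_0)$ in probability.

Identify centred Gaussian laws with their covariance matrices. The families $\{f_\theta\}$ and $\{\tilde f_\theta\}$ are closed subsets of the positive definite cone, and $\{(f_\theta,\tilde f_\theta)\}$ is a closed subset of its square, because regression recovers the relevant parameters continuously. If the truth lies outside one of these sets, the corresponding divergence, or sum of divergences, is bounded away from zero uniformly in $\theta$, with probability tending to one. This gives (a)–(c), since $\mathrm{tr}(\Lambda\Sigma_\theta^{-1})\ge0$.

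An exact DAG has a parameter with $\ell_n=0$, so that $-\zeta_n\le\min_\theta\ell_n(\theta)\le\Delta(\mathcal D)\le\mathrm{tr}(\Lambda\Sigma_0^{-1})$. □

To prove Proposition 1, put $P_j=\mathrm{pa}_{\mathcal D}(j)$ and $s_j=G^{(j)}_{j\mid P_j}/N_j$. Minimizing node by node gives
$$\Delta(\mathcal D)=\sum_jN_j\log s_j+\text{a term free of }\mathcal D. \tag{5}$$
Since $\Gamma\{(N+\nu)/2\}/\Gamma(N/2)$ has order $N^{\nu/2}$, formula (1) gives, up to a term free of $\mathcal D$,
$$-2\log m(X\mid\mathcal D)=\Delta(\mathcal D)+\sum_j\log|G^{(j)}_{P_j}|+\sum_j\nu_{P_j}\log s_j+O(1). \tag{6}$$

If $T_{\cdot P}$ denotes the columns of $T$ in $P$, then $T_{\cdot P}T_{\cdot P}^\top\asymp\Pi_{L(P)}$. On the event of Lemma 1, Sylvester's determinant identity therefore yields
$$\log|G_P|=|P|\log n+h\{L(P)\}+O(1),\qquad\log|G^0_P|=|P|\log n_0+O(1).$$
The first sum in (6) is thus $Q(\mathcal D)+O(1)$. Also $\log s_j=O(1)$ for $j\in I$, while
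$$\log s_j=h\{L(P_j\cup\{j\})\}-h\{L(P_j)\}+O(1)\qquad(j\in J). \tag{7}$$
The second sum in (6) is therefore bounded below, and is bounded when $\mathcal D$ is closed. Subtracting (6) for $\mathcal D_0$, which is exact and closed, proves the proposition. □

### S2. *Graphs that reproduce the truth*

LEMMA 3. *(a) At a sparsest model, every exact $\mathcal D\notin[\mathcal D_0]_{\mathcal I}$ has $|\mathcal D|>|\mathcal D_0|$.*

*(b) At a faithful model, $\mathcal D^I$ includes $\mathcal D_0^I$ for every exact $\mathcal D$.*

*Proof.* Let $\mathcal D$ be exact, and let $\tau_0$ and $\tau$ be topological orderings of $\mathcal D_0$ and $\mathcal D$. Give the linear forms in $x$ the covariance inner product of $f_0$. For either ordering, the standardized residuals of the variables on their predecessors form an orthonormal basis.

The sum of the squared residuals indexed by $J$ is the quadratic form in $-2\log g_0$, for both orderings. These residuals therefore span the same space $\mathcal H_J$. Those indexed by $I$ span its orthogonal complement $\mathcal H_I$.

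Let $\mathcal V_S=\mathrm{span}(x_j:j\in S)$. Call $S$ *split* if $\mathcal V_S$ is invariant under orthogonal projection onto $\mathcal H_J$. Initial segments of $\tau_0$ and $\tau$ are split. So are their intersections, because $\mathcal V_{S\cap K}=\mathcal V_S\cap\mathcal V_K$.

By triangularity, a member of $\mathcal H_J$ is determined by its coefficients on $x_J$. Hence $\dim(\mathcal V_S\cap\mathcal H_J)\le|S\cap J|$, and likewise for $I$. For split $S$ the two dimensions sum to $|S|$, so both bounds are equalities. Consequently, if $P$ and $P\cup\{j\}$ are split, the residual of $x_j$ on $x_P$ lies in $\mathcal H_J$ when $j\in J$ and in $\mathcal H_I$ when $j\in I$. For $i\in I$ and $j\in J$ outside $P$, we obtain
$$P,\ P\cup\{i\},\ P\cup\{j\}\text{ split}\quad\Longrightarrow\quad X_i\perp X_j\mid X_P\text{ under }f_0. \tag{8}$$

(a) If $|\mathcal D|\le|\mathcal D_0|$, the two graphs are Markov equivalent. By (F1), some edge between $I$ and $J$ is $v\to v'$ in $\mathcal D_0$ and $v'\to v$ in $\mathcal D$. Let $S$ be the set of $\tau_0$-predecessors of $v'$, let $K$ be the initial segment of $\tau$ ending at $v$, and put $P=S\cap(K\setminus\{v\})$. Each of $P$, $P\cup\{v\}$ and $P\cup\{v'\}$ is an intersection of initial segments. Thus (8) gives $X_v\perp X_{v'}\mid X_P$.

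The marginal of $f_0$ on $K$ is Markov with respect to the subgraph of $\mathcal D$ induced by $K$. By (F1), it is also Markov with respect to the subgraph of $\mathcal D_0$ induced by $K$. In the latter factorization, the predecessors of $v'$ are $P\cup\{v\}$, so the edge $v\to v'$ has coefficient zero. Delete it, and attach the nodes outside $K$ with their parents in $\mathcal D$. The result fits the observations and has $|\mathcal D_0|-1$ edges, a contradiction.

(b) Transform $\tau_0$ into $\tau$ by adjacent swaps, first moving the last node of $\tau$ into place, then the second last, and so on. Every initial segment encountered is the intersection of an initial segment of $\tau_0$ with one of $\tau$, and so is split.

For an arbitrary parameter $\theta$ of $\mathcal D_0$, follow the product over $j\in J$ of the $f_\theta$-conditional densities of $x_j$ given its current predecessors. Initially this product is $g_\theta$. A swap within $I$ or within $J$ leaves it unchanged. At any other swap, (8) gives a conditional independence under $f_0$. By faithfulness, this independence also holds under $f_\theta$, so the product is again unchanged.

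Faithfulness also implies that $\mathcal D$ includes $\mathcal D_0$. In the final product we may therefore replace predecessors by parents in $\mathcal D$, which shows that $\tilde f_\theta$ is Markov with respect to $\mathcal D^I$. By (F3), after rescaling the targets, we can choose $\theta$ with $\tilde f_\theta$ faithful to $\mathcal D_0^I$. The inclusion follows. □

LEMMA 4. *If $\mathcal D^I$ includes $\mathcal D_0^I$, then $Q(\mathcal D)-Q(\mathcal D_0)\ge(|\mathcal D|-|\mathcal D_0|)\log n_0$.*

*Proof.* We augment the graphs, in the spirit of Yang et al. (2018). In both $\mathcal D_0^I$ and $\mathcal D^I$, give each $u\in I$ two new parents $u'$ and $u''$. Inclusion is preserved. Indeed, a Gaussian law faithful to the first augmented graph has a marginal on $V$ that is Markov with respect to $\mathcal D^I$, so it factorizes along the second augmented graph.

Apply (F2). The new nodes never acquire other neighbours, so no edge incident to a target is ever covered. No edge $v\to u$ with $v\in V$ and $u\in I$ can be added, because it would $d$-connect $u'$ and $v$ given $u$, whereas they are $d$-separated in the final graph. Thus all reversals are within $J$ and all additions point into $J$.

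Now remove the new nodes. The law $\tilde f_0$ is Markov with respect to every graph in the sequence, so all of them are closed. When a covered edge with common parent set $P$ is reversed, both endpoints have parent space $L(P)$ before and after the reversal. Reversals therefore preserve $H$ and $d_J$, and additions decrease neither. The result follows from $n\ge n_0$. □

### S3. *Proofs of the consistency statements*

Fix a sparsest model and $\mathcal D\notin[\mathcal D_0]_{\mathcal I}$. Put
$$Z(\mathcal D)=\Delta(\mathcal D)+(|\mathcal D|-|\mathcal D_0|)\log n_0.$$
The last term can be negative only if $\mathcal D$ does not fit the observations, and it is then negligible relative to $\Delta(\mathcal D)\ge cn_0$. By Lemmas 2 and 3(a), with probability tending to one,
$$
Z(\mathcal D)\ge
\begin{cases}
c\log n_0&\text{if }\mathcal D\text{ is exact},\\
c\min(n_0,n_1)&\text{if }\mathcal D\text{ is not exact},\\
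cn_1&\text{if }\mathcal D\text{ does not fit the experiment}.
\end{cases} \tag{9}
$$
Let $R^*=\max_uR_u$. Every DAG satisfies $0\le Q(\mathcal D)-|\mathcal D|\log n_0\le CR^*$. Proposition 1 therefore gives
$$2\log\mathrm{BF}(\mathcal D_0,\mathcal D)\ge Z(\mathcal D)-CR^*-O_p(1). \tag{10}$$
By Lemma 4, the term $CR^*$ can be omitted if $\mathcal D^I$ includes $\mathcal D_0^I$. There are finitely many DAGs, so consistency follows once the bound diverges for each $\mathcal D$.

*Proof of Proposition* 2(ii). The hypotheses on $R$ also hold for $R^*$. At a sparsest model, $R^*$ is negligible relative to every bound in (9).

At a faithful model, Lemma 3(b) removes $CR^*$ for exact graphs. For the other graphs, $R^*=o_p\{\min(n_0,n_1)\}$ suffices.

At a doubly faithful model, any $\mathcal D$ that fits the experiment has $\mathcal D^I$ including $\mathcal D_0^I$, so $CR^*$ is removed. For the other graphs, $R^*=o_p(n_1)$ suffices. □

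*Proof of Proposition* 2(iii). If $\liminf n_1/n>0$, then $r_n=O(n_1)$. If $E\log(1+|U|)<\infty$, then $M=\max_{i\le n_1}|U_i|$ satisfies $\log(1+M)=o_p(n_1)$, so $R\le\log(1+n_1+n_1M^2)=o_p(n_1)$. In both cases the second hypothesis of (ii) is redundant. □

*Proof of sufficiency in Proposition* 3. Let $I=\{u\}$. For a descendant $j$ of $u$, the effect $T_{uj}$ is the coefficient of $X_u$ in the regression of $X_j$ on $X_{\mathrm{fa}_{\mathcal D_0}(u)}$, which is non-zero by faithfulness. The effect on every other node of $J$ is zero. Thus $H(\mathcal D_0)=k\rho_u$, where $k$ is the number of descendants.

In a closed $\mathcal D$, each of these $k$ nodes has a parent whose entry in $T$ is non-zero. Hence $H(\mathcal D)\ge H(\mathcal D_0)$.

If $\mathcal D$ is not closed, (5) and (7) give $\Delta(\mathcal D)\ge n(\rho_u-C)$ with probability tending to one. Then $H(\mathcal D_0)\le q\{C+\Delta(\mathcal D)/n\}$, and subtracting this amount affects only the constants in (9).

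In both cases the proof of Proposition 2(ii) applies with $\log(n/n_0)$ in place of $R^*$. This quantity is always $o(n_1)$, and it is $o(n_0)$ when $n_0/\log n\to\infty$. □

*Proof of Proposition* 4. The bounds (9) also hold with $\min_\theta\ell_n(\theta)$ in place of $\Delta$, and the minimum for $\mathcal D_0$ is at most zero. This proves (i).

For (ii) we use the argument of Doob (1949). Draw the graph and its parameter from the prior, and then generate the data. The parameter priors have positive Lebesgue densities, so the model is almost surely faithful. By (i), its $\mathcal I$-Markov equivalence class is almost surely a measurable function of the infinite data sequence. By martingale convergence, the posterior probability of that class tends to one almost surely. Fubini's theorem gives the claim. □

### S4. *Derivation of Table 1*

Proposition 2(iii) applies to both columns. If $EU^2<\infty$, then $R=\log(n/n_0)+O_p(1)$, which gives the first column.

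In the balanced case, put $e=\sum_{i\le n_1}U_i^2$, so that $M^2\le e\le n_1M^2$. Then $R=o_p(n)$ if and only if $n\,\mathrm{pr}(\log|U|>\varepsilon n)\to0$ for every $\varepsilon>0$. This is the stated tail condition.

Finally, $R=o_p(\log n)$ means that $\mathrm{pr}(e>n^{1+\varepsilon})\to0$ for every $\varepsilon>0$. This implies $n\,\mathrm{pr}(U^2>n^{1+\varepsilon})\to0$, and hence that all moments of order below two are finite. Conversely, if those moments are finite, then $e^{p/2}\le\sum_i|U_i|^p=O_p(n)$ for every $0<p<2$, which gives $R=o_p(\log n)$. □
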